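# Sparse Recovery with Repaired Stratified Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $(L,\beta)$-Hölder function that combines $S$ out of $K$ arbitrary features, from $N$ evaluations perturbed by noise of Euclidean norm at most $\sigma$. The Brownian sensing method of Carpentier, Maillard and Munos has squared error of order $\sigma^2/N+L^2N^{-2\beta}$, times a power of the condition number $\kappa$ of the features. We prove that suitable sampling points reduce the second term by a factor of order $(S/N)\log(e\min\{\kappa,1+K/N\})$, whenever this factor is below one. No boundedness or incoherence is assumed. For well-conditioned features the squared error becomes $\sigma^2/N+L^2SN^{-1-2\beta}$, with no logarithm and no dependence on $K$. A matching lower bound holds for $K\ge2N$, and both results extend to every dimension. We also give a closed-form estimate that loses only a logarithm and does not require Hölder continuity.

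## 1 Introduction

Let $\varphi_1,\dots,\varphi_K$ be known real, square-integrable functions, defined at every point of a domain $\mathcal X$. For $a\in\mathbb R^K$ write $f_a=\sum_k a_k\varphi_k$. The unknown function is $f=f_\alpha$, where $\|\alpha\|_0\le S$. We choose $N\ge2$ points and observe

$$y_i=f(x_i)+\eta_i,\qquad \sum_{i=1}^N\eta_i^2\le\sigma^2. \tag{1}$$

The noise is otherwise arbitrary. We assume that $f$ is $(L,\beta)$-Hölder, that is, $|f(x)-f(x')|\le L|x-x'|^\beta$, with $L>0$ and $0<\beta\le1$. The features themselves need not be regular.

This is the setting of Carpentier, Maillard and Munos [6], who sample along a curve. After parametrizing the curve, we may take $\mathcal X=[0,1]$ with Lebesgue measure $\mu$ and $L_2$ norm $\|\cdot\|$. Section 4.2 returns to general curves and to the cube.

Let $V=(\int\varphi_k\varphi_{k'}\,d\mu)_{k,k'}$, and let $\nu_{\min}$ and $\nu_{\max}$ be the extreme eigenvalues of $V^{1/2}$. We set

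$$\kappa\stackrel{\rm def}{=}\nu_{\max}/\nu_{\min},\qquad \Lambda\stackrel{\rm def}{=}\log\min\{\kappa,\,1+K/N\},$$

with $\kappa=\infty$ if $V$ is singular. The letters $C,C',C_0,C_1$ denote numerical constants.

Regularity alone gives a squared error of order $\sigma^2/N+L^2N^{-2\beta}$. Our question is how much sparsity adds to this when the features are arbitrary.

**The proposed method.** The design is built in two stages.

- Half of the points form a stratified random sample. By regularity, this sample sees every large value of the difference between two candidate functions.
- Smaller values may be missed. At each resolution we mark the cells where a sparse function can hide from the sample, and we add a point in each marked cell. The main work is to show that few cells get marked.

**Contribution:** We determine the worst-case order of the error in this problem.

- Theorem 3 gives one design that works for all $S,L,\beta,\sigma$ and all $f$. It multiplies the term $L^2N^{-2\beta}$ by $\min\{1,S(\Lambda+1/\beta)/N\}$.
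- Theorem 4 shows that, for fixed $\beta$ and $K\ge2N$, the dependence on $N,S,K,\kappa,L$ and $\sigma$ is optimal.
- Theorem 5 gives a fast estimate with $\log K$ in place of $\Lambda+1/\beta$. It needs only a bound on the oscillation of $f$. This answers the question, raised in the conclusion of [6], of weakening the Hölder assumption by randomizing the design.

**Outline:** Section 2 reviews earlier work. Section 3 describes the method and states the results, and Section 4 discusses them. All proofs are in the supplementary material after the references.

## 2 Relation to existing results

Earlier guarantees rely either on the regularity of $f$ or on the size of the features. The result we improve is of the first kind. We state it for a curve rescaled to unit length.¹

**Theorem 1 (Carpentier, Maillard & Munos, 2011)** *Suppose that $V$ is invertible. With sufficiently many Brownian motions, the Brownian sensing estimate satisfies, with high probability,*

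$$\|\widehat\alpha-\alpha\|_2^2\le C\frac{\kappa^4}{\max_k\|\varphi_k\|^2}\Big(\frac{\sigma^2}{N}+\frac{L^2}{N^{2\beta}}\Big).$$

The prefactor is at least $\kappa^2/\nu_{\min}^2$, and the bound does not improve when $S$ is small. Reducing the prefactor to $\nu_{\min}^{-2}$ is elementary: project the piecewise constant interpolant of the data on the span of the features. The real issue is therefore the term $N^{-2\beta}$.

Results of the second kind give error $O(\sigma^2/N)$ for uniformly bounded features, once $N$ is large enough. Of order $S\log^2S\log K$ samples suffice for bounded unitary matrices [15] and bounded Riesz systems [4]. For flat matrices, one logarithm was recently removed [5].

**Theorem 2 (Burstein, Iosevich & Krause, 2026)** *Let $H\in\mathbb C^{K\times K}$ satisfy $H^*H=KI$ and $|H_{ij}|\le1$, and let $0<\varepsilon<1/4$. Suppose that $C_\varepsilon S\log(2S)\log(2eK/S)\le N\le K/2$. Then, with probability at least $1-C/K$, a uniformly chosen set of $N$ rows, scaled by $N^{-1/2}$, preserves the squared norm of every $S$-sparse vector up to a factor $1\pm\varepsilon$.*

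A change of sampling density replaces the uniform bound by the quantity $\int\max_k\varphi_k^2\,d\mu$; see [1, 10]. The variation constant of [13] plays a similar role for general model classes, including classes of smooth functions. For orthonormal features with disjoint supports, however, this integral equals $K$, so these sparse recovery guarantees say nothing when $N\ll K$.

Our Proposition 3 is a one-sided universal discretization inequality in the sense of [11], with an additive remainder that makes it valid for all features. We know of no earlier result that improves on $N^{-2\beta}$ for arbitrary features.

Several of our tools are classical. The randomized integration rate $N^{-\beta-1/2}$ and lower bounds by bump functions go back to Bakhvalov [3]; see also Haber [14] for stratified sampling. Sampling followed by repair is standard for geometric $\varepsilon$-nets [8, 9], and our bound on the number of repairs resembles the pruning of expanders [2]. We also use CountSketch hashing [7] and soft thresholding [12].

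¹ The integrals in [6] are taken against arclength on a curve of length $l$. With that convention the printed bound needs a further factor $l$, as one sees with a single constant feature and constant noise.

## 3 The "sample and repair" approach

**The stratified sample.** Let $n=\lfloor N/2\rfloor$ and $I_i=[(i-1)/n,i/n)$. Draw independent points $\xi_i$, uniform on $I_i$, and let $\mu_n=\frac1n\sum_{i\le n}\delta_{\xi_i}$.

For $j\ge1$, the *cells of level $j$* are the $2^jn$ equal intervals that partition $[0,1)$. The operator $P_j$ replaces a function by its average on each such cell. A cell contains at most one $\xi_i$, so

$$\mu_n(X)\le2^j\mu(X)\quad\text{for every union $X$ of cells of level $j$.} \tag{2}$$

**The repair.** Put $c_0=2^{-15}$, and let $C_1\ge1$ be a large constant. For a union $U_j$ of cells of level $j$, consider the condition

$$\mu\big(\{|P_jf_v|\ge2\}\setminus U_j\big)\le 8\mu_n\big(|P_jf_v|\ge1\big)+c_02^{-j}\|f_v\|^2+C_1(\Lambda+j)\frac{\|v\|_0}{n}. \tag{3}$$

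Start from $U_j=\emptyset$. While some $v\in\mathbb R^K$ violates (3), add the set $\{|P_jf_v|\ge2\}$ to $U_j$. Each step adds at least one cell, so the procedure stops, and (3) then holds for all $v$. Nothing is added when $j>n$. We call the cells of $U_j$ *marked*.

### 3.1 Properties of the design

The first property says that unions of level sets of sparse functions have short approximate descriptions, however many functions are involved.

**Proposition 1** *Let $P$ be the averaging operator on $M\ge N/2$ equal cells, and let $0<\varepsilon\le c_0$. There is a family $\mathcal F$ of at most $e^{\varepsilon M}$ unions of cells with the following property. For every finite list of vectors $(v_i)$ such that*

$$\sum_i\|f_{v_i}\|^2\le\frac1\varepsilon,\qquad \sum_i\|v_i\|_0\le\frac{\varepsilon M}{C_0(\Lambda+\log(1/\varepsilon))}, \tag{4}$$

*there are $F\in\mathcal F$ and a union of cells $X$ with $\mu(X)\le\varepsilon$ and*

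$$\{\max_i|Pf_{v_i}|\ge2\}\setminus X\ \subset\ F\ \subset\ \{\max_i|Pf_{v_i}|\ge1\}\cup X. \tag{5}$$

If many cells were marked, their union would be close to a large member of $\mathcal F$ that the sample has largely missed. This is unlikely.

**Proposition 2** *With probability at least $1/2$, each $U_j$ consists of fewer than $2^{-j}n$ cells. In particular, fewer than $n$ cells are marked in total.*

Summing (3) over the amplitudes of a Hölder function then gives a sampling inequality.

**Proposition 3** *Let $x_1,\dots,x_N$ be the design of Figure 1. For all $L,\beta$ and all $v$ such that $f_v$ is $(L,\beta)$-Hölder,*

$$\|f_v\|^2\le\frac CN\sum_{i=1}^Nf_v(x_i)^2+C\frac{L^2}{N^{2\beta}}\min\Big\{1,\frac{\|v\|_0(\Lambda+1/\beta)}N\Big\}.$$

### 3.2 Main result

> **Design.** Input: the features and $N$.
> - Draw $\xi_1,\dots,\xi_n$ and run the repair at every level. Start again if more than $n$ cells are marked.
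> - List the $\xi_i$ and the midpoints of all marked cells. Complete the list arbitrarily to $N$ points.
>
> **Estimate.** Input: the observations and $L,\beta,\sigma$.
> - Let $\widehat\alpha$ minimize $\|a\|_0$ among all $a$ such that $f_a$ is $(L,\beta)$-Hölder and $\sum_i(f_a(x_i)-y_i)^2\le\sigma^2$.

Figure 1: Repaired stratified sensing.

**Theorem 3 (Main result)** *For any features and any $N\ge2$, the design of Figure 1 has the following property. For all $S,L,\beta,\sigma$, every $S$-sparse $(L,\beta)$-Hölder function $f=f_\alpha$, and every noise satisfying (1),*

$$\nu_{\min}^2\|\widehat\alpha-\alpha\|_2^2\le\|f_{\widehat\alpha}-f\|^2\le C\left[\frac{\sigma^2}N+\frac{L^2}{N^{2\beta}}\min\Big\{1,\frac{S(\Lambda+1/\beta)}N\Big\}\right].$$

We state the matching lower bound in every dimension, for use in Section 4.2.

**Theorem 4 (Optimality)** *Let $\mathcal X=[0,1]^d$ with Lebesgue measure. Fix $L,\beta,\sigma$, integers $K\ge2N$ and $1\le S\le K$, and $\bar\kappa\ge1$. Put $\bar\Lambda=\log\min\{\bar\kappa,1+K/N\}$. There are $K$ continuous features with $\nu_{\min}=1$ and $\kappa\le\bar\kappa$ such that, for any $N$ points and any estimator, some $S$-sparse $(L,\beta)$-Hölder function and some noise satisfying (1) give*

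$$\|\widehat\alpha-\alpha\|_2^2\ge c_d\left[\frac{\sigma^2}N+\frac{L^2}{N^{2\beta/d}}\min\Big\{1,\frac{S(\bar\Lambda+1)}N\Big\}\right].$$

*Here $c_d>0$ depends only on $d$. For $\bar\kappa=1$, the bound also holds for the expected error of every randomized method that chooses its points adaptively.*

### 3.3 A closed-form variant

Figure 1 involves combinatorial searches. They can be avoided if, as in [6], we only ask for a guarantee on the coefficients of a fixed $f$, with probability $1-p$.

Assume that $V$ is invertible, and define the scaled dual features $\chi_k=\nu_{\min}\sum_{k'}(V^{-1})_{kk'}\varphi_{k'}$. Write $[u]_t=\max(-t,\min(u,t))$. Given $\omega>0$ and $p\in(0,1)$, set $\ell=\log(4K/p)$ and $\tau=\sqrt{n/\ell}$. Let $y_i$ be the observation at the midpoint $m_i$ of $I_i$, and let $y_i'$ be the observation at $\xi_i$. Compute

$$z_k^0=\sum_{i=1}^ny_i\int_{I_i}\chi_k\,d\mu,\qquad z_k=z_k^0+\frac1n\sum_{i=1}^n[y_i'-y_i]_\omega\,[\chi_k(\xi_i)]_\tau,$$

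$$\widetilde a_k=\operatorname{sign}(z_k)\,(|z_k|-22\omega/\tau)_+.$$

Finally, let $\nu_{\min}\widehat\alpha$ be the projection of $\widetilde a$ on the Euclidean ball with center $z^0$ and radius $\omega$.

**Theorem 5** *Let $f$ be $S$-sparse, with $|f(x)-f(m_i)|\le\omega$ for all $i$ and all $x\in I_i$. With probability at least $1-p$, simultaneously for every noise satisfying (1), this estimate satisfies*

$$\nu_{\min}\|\widehat\alpha-\alpha\|_2\le\frac{30\sigma}{\sqrt n}+\omega\min\Big\{2,\ 44\sqrt{\frac{S\log(4K/p)}n}\Big\}.$$

The estimate uses neither $S$ nor $\sigma$. It costs $O(NK)$ operations once the values and cell integrals of the $\chi_k$ have been computed.

## 4 Discussion

### 4.1 Comparison with known results

**The rate.** For fixed $S$ and $\kappa$, the regularity term falls from $N^{-2\beta}$ to $N^{-1-2\beta}$. For fixed $\sigma>0$, the noise term therefore dominates for every $\beta>0$ when $N$ is large, whereas Theorem 1 needs $\beta\ge1/2$. For example, with orthonormal features and $\beta=1/4$, the term $L^2N^{-1/2}$ becomes $L^2SN^{-3/2}$.

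**The number of features.** Sparse recovery bounds usually contain a factor $\log(K/S)$, which pays for not knowing the support. Theorem 3 has no such factor when $\kappa$ is bounded, however large $K$ is. For arbitrarily ill-conditioned or linearly dependent features, the bound on $\|f_{\widehat\alpha}-f\|^2$ pays only $\log(1+K/N)$.

**Computation and regularity.** With $\omega=Ln^{-\beta}$, the bound of Theorem 5 is never worse than that of Theorem 1, up to a numerical constant. It gains a factor $S\log(4K/p)/N$ in the regularity term whenever that factor is small. It also applies to any bounded $f$, with $\omega=\sup f-\inf f$, even if $f$ is discontinuous and the features are unbounded.

**The meaning of optimality.** Theorem 4 concerns the worst case over features. Particular families, such as those of Theorem 2, allow exact recovery from noiseless data. The factor $\Lambda$ is proved necessary only for designs that must serve all $f$ at once.

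### 4.2 Curves and higher dimension

Let $f$ be $(L,\beta)$-Hölder on $\mathcal X\subset\mathbb R^d$. Given a map $g:[0,1]\to\mathcal X$, we apply our results to the features $\varphi_k\circ g$.

**A curve of length $l$:** With the constant-speed parametrization, $f\circ g$ is $(Ll^\beta,\beta)$-Hölder. Theorems 3 and 5 thus apply to every curve allowed in [6].

**The whole cube:** Since small exponents are now allowed, we can also use the Hilbert curve $g:[0,1]\to[0,1]^d$. It preserves Lebesgue measure and satisfies $|g(t)-g(t')|\le2\sqrt{d+3}\,|t-t'|^{1/d}$; see [16]. Hence $V$ is the Gram matrix on the cube, and Theorem 3 gives

$$\|f_{\widehat\alpha}-f\|_{L_2([0,1]^d)}^2\le C\left[\frac{\sigma^2}N+\frac{dL^2}{N^{2\beta/d}}\min\Big\{1,\frac{S(\Lambda+d/\beta)}N\Big\}\right].$$

This matches Theorem 4 up to a factor depending only on $d$ and $\beta$. No curve has to be fitted to the features. In particular the bound covers compactly supported wavelets, which [6] identifies as a difficult case.

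## Conclusion

For fixed $d$ and $\beta$, and for $K\ge2N$, the optimal worst-case squared error for a sparse Hölder function in an arbitrary family of features has order

$$\frac{\sigma^2}N+\frac{L^2}{N^{2\beta/d}}\min\Big\{1,\ \frac SN\log\big(e\min\{\kappa,K/N\}\big)\Big\}.$$

A closed-form estimate reaches the corresponding coefficient bound up to a logarithm. We leave open whether the exact order can be attained in polynomial time.

## References

[1] B. Adcock, J. M. Cardenas, N. Dexter, and S. Moraga. Towards optimal sampling for learning sparse approximation in high dimensions. arXiv:2202.02360, 2022.

[2] N. Alon and F. R. K. Chung. Explicit construction of linear sized tolerant networks. *Discrete Mathematics*, 72, 1988.

[3] N. S. Bakhvalov. On the approximate calculation of multiple integrals, 1959. English translation: *Journal of Complexity*, 31, 2015.

[4] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Applied and Computational Harmonic Analysis*, 53:231–269, 2021.

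[5] W. Burstein, A. Iosevich, and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

[6] A. Carpentier, O.-A. Maillard, and R. Munos. Sparse recovery with Brownian sensing. *Advances in Neural Information Processing Systems*, 24:1782–1790, 2011.

[7] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[8] B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 10, 1990.

[9] K. L. Clarkson and K. Varadarajan. Improved approximation algorithms for geometric set cover. *Discrete & Computational Geometry*, 37, 2007.

[10] F. Dai, J. Ran, and V. N. Temlyakov. Basis selection, universal sampling discretization, and sampling recovery. arXiv:2611.10402, 2026.

[11] F. Dai and V. N. Temlyakov. Universal discretization and sparse sampling recovery. arXiv:2301.05962, 2023.

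[12] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 1994.

[13] M. Eigel, R. Schneider, and P. Trunschke. Convergence bounds for empirical nonlinear least-squares. arXiv:2001.00639, 2020.

[14] S. Haber. A modified Monte-Carlo quadrature. *Mathematics of Computation*, 20, 1966.

[15] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.

[16] Z. He and A. B. Owen. Extensible grids: uniform sampling on a space filling curve. *Journal of the Royal Statistical Society, Series B*, 78, 2016.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

# Supplementary material

Let $\mathcal N(Z,\rho)$ be the least number of balls of radius $\rho$ that cover $Z$. We use four standard facts.

- **Counting.** A ball of radius $r$ in dimension $s$ is covered by at most $(1+2r/\rho)^s$ balls of radius $\rho$. If $D\ge s$, a set with at most $D$ elements has at most $(eD/s)^s$ subsets of size at most $s$.
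- **Chernoff's bound.** A sum of independent indicators with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$.
- **Sudakov's inequality** [17, Theorem 3.18]. For a bounded subset $Z$ of a Euclidean space and a standard Gaussian vector $G$, we have $\rho\sqrt{\log\mathcal N(Z,\rho)}\le C\,\mathbb E\sup_{z\in Z}\langle G,z\rangle$.
- **Symmetrization and contraction** [17, Lemma 6.3 and Theorem 4.12]. Let $H$ be $b$-Lipschitz with $H(0)=0$. Let the $\xi_i$ be independent, let the $\epsilon_i$ be independent random signs, and let $u$ range over a bounded separable class of functions. For $t>0$,

$$\mathbb E\exp\Big(t\sup_u\Big|\sum_i\big(H(u(\xi_i))-\mathbb EH(u(\xi_i))\big)\Big|\Big)\le\mathbb E\exp\Big(4bt\sup_u\Big|\sum_i\epsilon_iu(\xi_i)\Big|\Big). \tag{6}$$

## A Proof of Proposition 1

The following lemma is what removes the dependence on $K$.

**Lemma 1** *Let $T$ be a linear map from $\mathbb R^D$ to a Hilbert space, with condition number $\kappa\in[1,\infty]$. Let $\Pi$ be an orthogonal projection of rank $m$. For an integer $1\le s\le m$ and for $0<\rho\le1$, the set $Z=\{\Pi Tw:\|w\|_0\le s,\ \|Tw\|\le1\}$ satisfies*

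$$\log\mathcal N(Z,\rho)\le Cs\log\Big(\frac{2m}{s\rho}\min\{\kappa,1+D/m\}\Big),$$

*with centers in the range of $\Pi$.*

*Proof.* The set $Z$ lies in a union of at most $(e(D+m)/s)^s$ unit balls of dimension at most $s$. This gives the bound with $1+D/m$.

Now let $\kappa<\infty$. Rescaling $T$ leaves $Z$ unchanged, so assume $\|w\|_2\le\|Tw\|\le\kappa\|w\|_2$. Every $w$ in the definition of $Z$ then has $\|w\|_2\le1$. Put $u_k=\Pi Te_k$. Since $\Pi T$ has rank at most $m$, we have $\sum_k\|u_k\|^2\le m\kappa^2$. Let

$$\theta=\frac{\rho^2}\kappa\sqrt{\frac sm},\qquad J=\{k:\|u_k\|>\theta\},\qquad\text{so that}\quad\#J\le\frac{m^2\kappa^4}{s\rho^4}.$$

The vectors $\sum_{k\in J}w_ku_k$ have norm at most $\kappa$. Counting supports in $J$ shows that they have a $\rho/2$-net of size at most

$$\Big(\frac{em^2\kappa^4}{s^2\rho^4}\Big)^s\Big(\frac{5\kappa}\rho\Big)^s.$$

For the remaining part, let $G$ be a standard Gaussian vector in the range of $\Pi$. Since $\|w\|_{4/3}\le s^{1/4}$, the inequalities of Hölder and Jensen give

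$$\mathbb E\sup_w\Big\langle G,\sum_{k\notin J}w_ku_k\Big\rangle\le s^{1/4}\Big(3\sum_{k\notin J}\|u_k\|^4\Big)^{1/4}\le(3s\theta^2m\kappa^2)^{1/4}=3^{1/4}\rho\sqrt s.$$

By Sudakov's inequality, the vectors $\sum_{k\notin J}w_ku_k$ have a $\rho/2$-net of size at most $e^{Cs}$. The sum of the two nets is a $\rho$-net of $Z$ of the required size. ∎

We now prove the proposition. Put $u=\Lambda+\log(1/\varepsilon)\ge1$ and $s_*=\varepsilon M/(C_0u)$. If $s_*<1$, all the $v_i$ vanish and $\mathcal F=\{\emptyset\}$ works. Otherwise let $s=\lfloor s_*\rfloor\ge s_*/2$ and $R=\lceil\varepsilon^{-21}\rceil$.

**Step 1: the family.** Apply Lemma 1 to the map $T(w_1,\dots,w_R)=(f_{w_1},\dots,f_{w_R})$ from $\mathbb R^{KR}$ to $L_2^R$, which has condition number $\kappa$. Let $\Pi$ apply $P$ to each component, so that its rank is $MR$. Take $\rho=\varepsilon^2$ and rescale by $1/\varepsilon$. We obtain an $\varepsilon$-net $\mathcal G$ of

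$$\Big\{(Pf_{w_b})_{b\le R}:\ \sum_b\|w_b\|_0\le s,\ \ \sum_b\|f_{w_b}\|^2\le\varepsilon^{-2}\Big\}, \tag{7}$$

whose elements are constant on cells.

We have $1+K/M\le2(1+K/N)$ and $M/s\le2C_0u/\varepsilon$. Therefore

$$\log\#\mathcal G\le Cs\Big(\Lambda+\log\frac{4MR}{s\varepsilon^2}\Big)\le C's_*(u+\log C_0)\le\frac{C'(1+\log C_0)}{C_0}\,\varepsilon M.$$

Choose $C_0$ so large that this is at most $\varepsilon M$. Let $\mathcal F$ consist of the sets $\{\max_b|g_b|\ge3/2\}$ for $(g_b)\in\mathcal G$.

**Step 2: hashing the list.** Let $(v_i)$ satisfy (4). Assign to each $i$, independently, a uniform bucket $b(i)\in\{1,\dots,R\}$ and a random sign $\epsilon_i$. Put $w_b=\sum_{b(i)=b}\epsilon_iv_i$. Then

$$\sum_b\|w_b\|_0\le s,\qquad\mathbb E\sum_b\|f_{w_b}\|^2=\sum_i\|f_{v_i}\|^2\le1/\varepsilon.$$

Let $X_1$ be the union of the cells on which $\max_b|Pf_{w_b}|$ and $\max_i|Pf_{v_i}|$ differ by more than $1/4$. We claim that $\mathbb E\mu(X_1)\le2\varepsilon^2$.

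By Markov's inequality, the cells on which $\sum_i(Pf_{v_i})^2>\varepsilon^{-3}$ have total measure at most $\varepsilon^2$. Fix any other cell, and let $z_i$ be the value of $Pf_{v_i}$ there. Call $i$ *heavy* if $|z_i|>\varepsilon^3$, and *light* otherwise. There are at most $\varepsilon^{-9}$ heavy indices. The probability that two of them share a bucket is thus at most $\varepsilon^{-18}/R\le\varepsilon^3$.

Let $Y_b$ be the sum of $\epsilon_iz_i$ over the light indices in bucket $b$. Expanding the fourth power gives

$$\mathbb E\sum_bY_b^4\le\sum_{i\text{ light}}z_i^4+\frac3R\Big(\sum_iz_i^2\Big)^2\le\varepsilon^3+3\varepsilon^{15}\le4\varepsilon^3.$$

Hence $\max_b|Y_b|>1/8$ with probability at most $2^{14}\varepsilon^3$.

Suppose that neither of these two events occurs. Then $\max_b|Pf_{w_b}|$ is within $1/8$ of the largest heavy $|z_i|$, taken as zero if there is none. That number is within $\varepsilon^3\le1/8$ of $\max_i|z_i|$. The cell therefore belongs to $X_1$ with probability at most $2^{15}\varepsilon^3\le\varepsilon^2$, which proves the claim.

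**Step 3: conclusion.** By Markov's inequality, some choice of buckets and signs gives both $\mu(X_1)\le6\varepsilon^2$ and $\sum_b\|f_{w_b}\|^2\le3/\varepsilon\le\varepsilon^{-2}$. For this choice $(Pf_{w_b})_b$ belongs to (7), so it is within distance $\varepsilon$ of some $(g_b)\in\mathcal G$.

The set $X_2=\{\max_b|Pf_{w_b}-g_b|>1/4\}$ is a union of cells of measure at most $16\varepsilon^2$. Let $X=X_1\cup X_2$, so that $\mu(X)\le22\varepsilon^2\le\varepsilon$. Outside $X$, the functions $\max_b|g_b|$ and $\max_i|Pf_{v_i}|$ differ by at most $1/2$. This gives (5) with $F=\{\max_b|g_b|\ge3/2\}$. ∎

## B Proof of Proposition 2

**Step 1: a good event.** Consider the pairs $(j,q)$ where $j\ge1$ and $q$ is a multiple of $1/(2^jn)$ with $C_1j/n\le q\le1$. Let $\mathcal F_{j,q}$ be the family of Proposition 1 for

$$M=2^jn,\qquad\varepsilon=c_02^{-j}q.$$

It does not depend on the sample, and it has at most $e^{c_0qn}\le e^{qn/32}$ members. Let $\mathcal E$ be the event that, for all these pairs,

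$$F\in\mathcal F_{j,q}\ \text{ and }\ \mu(F)\ge q/2\quad\Longrightarrow\quad\mu_n(F)\ge q/4.$$

The variable $n\mu_n(F)$ is a sum of independent indicators with mean $n\mu(F)$. By Chernoff's bound, each implication fails with probability at most $e^{-qn/16}$. For fixed $j$, the numbers $qn$ are multiples of $2^{-j}$ that are at least $C_1j$. Hence, for $C_1$ large,

$$\mathbb P(\mathcal E^c)\le\sum_{j\ge1}\frac{e^{-C_1j/32}}{1-e^{-2^{-j}/32}}\le64\sum_{j\ge1}2^je^{-C_1j/32}\le\frac12.$$

We also require $C_1\ge13C_0/c_0$.

**Step 2: few cells are marked.** Assume $\mathcal E$ and fix $j$. Let $(v_i)$ be the vectors selected by the repair at level $j$, and let $q=\mu(U_j)$ at the end. We must show that $q<4^{-j}$. Suppose instead that $q\ge4^{-j}$.

Each $v_i$ violated (3) when it was selected, and the left side of (3) was the measure added at that step. Summing over the steps gives

$$q>8\sum_i\mu_n(|P_jf_{v_i}|\ge1)+c_02^{-j}\sum_i\|f_{v_i}\|^2+\frac{C_1(\Lambda+j)}n\sum_i\|v_i\|_0. \tag{8}$$

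The $v_i$ are nonzero, so $q\ge C_1j/n$, and $(j,q)$ is one of the pairs of Step 1.

We check (4) for the corresponding $M$ and $\varepsilon$. First, (8) gives $\sum_i\|f_{v_i}\|^2\le2^jq/c_0\le1/\varepsilon$, because $q\le1$. Second, $\varepsilon\ge c_08^{-j}$ gives $\log(1/\varepsilon)\le13j$, so

$$\sum_i\|v_i\|_0\le\frac{qn}{C_1(\Lambda+j)}=\frac{\varepsilon M}{c_0C_1(\Lambda+j)}\le\frac{\varepsilon M}{C_0(\Lambda+\log(1/\varepsilon))}.$$

Proposition 1 therefore provides $F\in\mathcal F_{j,q}$ and $X$. Since $U_j=\{\max_i|P_jf_{v_i}|\ge2\}$, the first inclusion in (5) gives $\mu(F)\ge q-\varepsilon\ge q/2$. The second inclusion, together with (8) and (2), gives

$$\mu_n(F)\le q/8+2^j\varepsilon=q/8+c_0q<q/4.$$

This contradicts $\mathcal E$. Thus $U_j$ has fewer than $4^{-j}\cdot2^jn=2^{-j}n$ cells. ∎

## C Proofs of Proposition 3 and Theorem 3

Write $h=f_v$, $s=\|v\|_0$, $\omega=Ln^{-\beta}$ and $E=\frac1n\sum_{i\le N}h(x_i)^2$. On $I_i$ we have $|h-h(\xi_i)|\le\omega$. Hence

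$$\|h\|^2\le2E+2\omega^2. \tag{9}$$

**Step 1: large values.** If $x\in I_i$ and $|h(x)|\ge6\omega$, then $|h(x)|\le\frac65|h(\xi_i)|$. Thus $\int_{\{|h|\ge6\omega\}}h^2\,d\mu\le2E$.

**Step 2: one amplitude.** For an integer $r\ge0$, let $t_r=2^{-r}\omega$ and $j_r=\lceil(r+1)/\beta\rceil$. Then $r+1\le j_r\le2(r+1)/\beta$. On a cell of level $j_r$, the oscillation of $h$ is at most $\omega2^{-\beta j_r}\le t_r/2$. Consequently,

$$\{|h|\ge3t_r\}\subset\{|P_{j_r}h|\ge2t_r\},\qquad\{|P_{j_r}h|\ge t_r\}\subset\{|h|\ge t_r/2\}.$$

If a cell of $U_{j_r}$ meets $\{|h|\ge3t_r\}$, then $|h|\ge t_r/2$ at its midpoint. This midpoint is a design point, and the cell has length at most $1/n$. For the part of $\{|h|\ge3t_r\}$ outside $U_{j_r}$, we apply (3) to $v/t_r$. Together these give

$$\mu(|h|\ge3t_r)\le\frac8n\#\{i\le N:|h(x_i)|\ge t_r/2\}+c_02^{-r-1}\frac{\|h\|^2}{t_r^2}+C_1(\Lambda+j_r)\frac sn. \tag{10}$$

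**Step 3: all amplitudes.** For every real $u$,

$$u^2\mathbf 1_{\{|u|<6\omega\}}\le36\sum_{r\ge0}t_r^2\mathbf 1_{\{|u|\ge3t_r\}},\qquad\sum_{r\ge0}t_r^2\mathbf 1_{\{|u|\ge t_r/2\}}\le\frac{16}3u^2.$$

For the first inequality, if $0<|u|<6\omega$, pick $r$ with $3t_r\le|u|<6t_r$. The second is a geometric sum. Multiply (10) by $36t_r^2$, sum over $r$, and add the bound of Step 1:

$$\|h\|^2\le CE+36c_0\|h\|^2+C\omega^2\frac{s(\Lambda+1/\beta)}n.$$

Since $36c_0<1/2$, the middle term can be moved to the left. Combining this with (9) and $n\ge N/3$ proves Proposition 3. ∎

**Proof of Theorem 3.** The design exists by Proposition 2. The vector $\alpha$ is feasible in Figure 1, so $\|\widehat\alpha\|_0\le S$. Let $v=\widehat\alpha-\alpha$. Then $v$ is $2S$-sparse, $f_v$ is $(2L,\beta)$-Hölder, and $\sum_if_v(x_i)^2\le4\sigma^2$. Proposition 3 and the inequality $\nu_{\min}\|v\|_2\le\|f_v\|$ give the result. ∎

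## D Proof of Theorem 4

We build three families of features, and the theorem follows by keeping the one with the largest lower bound. The value of $c_d$ may change from line to line.

**Step 1: the noise term.** Take continuous orthonormal features with $\varphi_1=1$. The two functions $f=\pm\sigma/\sqrt N$, with noise $\eta_i=-f(x_i)$, produce only zero observations. For any method, one of them has expected squared error at least $\sigma^2/N$.

**Step 2: bumps.** From now on the noise is zero. For an open cube $Q$, let $b_Q(x)=\frac L2\operatorname{dist}(x,\mathbb R^d\setminus Q)^\beta$. Any sum of such bumps on disjoint cubes, with coefficients in $[-1,1]$, is $(L,\beta)$-Hölder. Indeed, each bump is $(L/2,\beta)$-Hölder, and at most two bumps contribute to a given increment.

By scaling, $\|b_Q\|^2=\gamma L^2a^{d+2\beta}$ for a cube of side $a$, where $\gamma$ depends only on $d$ and $\beta$. Integrating over the central cube of side $a/2$ shows that $\gamma\ge2^{-d-6}$.

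Fix $13N$ disjoint cubes of side $a=1/\lceil(13N)^{1/d}\rceil$. Their bumps have a common norm $B$, with

$$B^2\ge c_dL^2N^{-1-2\beta/d}.$$

One cube is kept in reserve. Whenever a construction has fewer than $K$ features, we complete it with continuous orthonormal functions supported in that cube.

**Step 3: the term without logarithm.** Take the orthonormal features $b_Q/B$ for $2N$ of the cubes. Let $f$ be the sum of $S'=\min(S,N)$ of these bumps, chosen uniformly at random and given independent random signs.

An evaluation reveals the coefficient of at most one cube. We may help the method by letting it reveal exactly $N$ distinct cubes. By exchangeability, each newly revealed cube is active with unconditional probability $S'/(2N)$, even if it is chosen adaptively. On average, therefore, $S'/2$ active cubes stay hidden.

Given the active set and all that the method has seen, the hidden signs are uniform. Each hidden active cube thus contributes at least $B^2$ to the expected squared error. The total is at least

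$$B^2S'/2\ge c_dL^2N^{-2\beta/d}\min\{1,S/N\}.$$

With Step 1, this proves the last assertion of the theorem. It also proves the first assertion when $\bar\Lambda<d+5$.

**Step 4: features that force the logarithm.** Assume $\bar\Lambda\ge d+5$, and let $m=\min\{N,\lfloor\bar\Lambda/(d+5)\rfloor\}$. Form $2\lceil N/m\rceil$ disjoint blocks, each made of $2m$ *main* cubes and one *label* cube. This uses at most $12N$ cubes.

Within a block, let $u$ range over the vectors in $\{-1,1\}^{2m}$ with zero sum, indexed by the main cubes. There are fewer than $4^m$ such vectors. Give each $u$ its own subcube $Q_u$ of the label cube, of side $4^{-m}a$, with the $Q_u$ disjoint. Then $\|b_{Q_u}\|=B'\stackrel{\rm def}{=}4^{-m(d/2+\beta)}B$. The features of the block are

$$\varphi_0=\frac1{B\sqrt{2m}}\sum_{Q\text{ main}}b_Q,\qquad\varphi_u=\frac1{B'}\Big(\sum_{Q\text{ main}}u_Qb_Q+b_{Q_u}\Big).$$

In total there are at most $2N4^m$ features. This is at most $K$, because $1+K/N\ge e^{6m}$.

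The function $\varphi_0$ has norm one and is orthogonal to every $\varphi_u$. The Gram matrix of the $\varphi_u$ is $I+(B/B')^2G$, where $G=(\langle u,u'\rangle)_{u,u'}$ is positive semidefinite with trace at most $2m4^m\le4^{2m}$. Different blocks are orthogonal. Hence $\nu_{\min}=1$ and

$$\kappa^2\le1+4^{m(d+4)}\le e^{2m(d+5)}\le\bar\kappa^2.$$

**Step 5: two indistinguishable functions.** Fix any $N$ points. At least $\lceil N/m\rceil$ blocks contain fewer than $m$ of them. In such a block, at least $m+1$ main cubes contain no point. So at least $m+1$ vectors $u$ equal $+1$ on every main cube that does contain a point. For one of these vectors, $Q_u$ contains no point either. For that $u$, the functions $B\sqrt{2m}\,\varphi_0$ and $B'\varphi_u$ agree at all $N$ points.

Sum each of these two functions over $\min\{S,\lceil N/m\rceil\}$ such blocks. The two sums are $S$-sparse, they are $(L,\beta)$-Hölder by Step 2, and they give the same observations. The squared distance between their coefficient vectors is at least

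$$2mB^2\min\{S,N/m\}\ge c_dL^2N^{-2\beta/d}\min\{1,S\bar\Lambda/N\}.$$

For one of the two, the squared error is at least a quarter of this. ∎

## E Proof of Theorem 5

Let $a^*=\nu_{\min}\alpha$, so that $a_k^*=\langle f,\chi_k\rangle$. Write $\bar\chi_k=[\chi_k]_\tau$, $\chi_v=\sum_kv_k\chi_k$ and $\bar\chi_v=\sum_kv_k\bar\chi_k$. The Gram matrix of the $\chi_k$ is $\nu_{\min}^2V^{-1}\preceq I$, and $|\chi_k-\bar\chi_k|\le\chi_k^2/\tau$. Hence, for all $v\in\mathbb R^K$ and $h\in L_2$,

$$\|\chi_v\|\le\|v\|_2,\qquad\sum_k\langle h,\chi_k\rangle^2\le\|h\|^2,\qquad\int|\chi_k-\bar\chi_k|\,d\mu\le1/\tau. \tag{11}$$

**Step 1: decomposition.** Let $\eta_i$ and $\eta_i'$ be the noise at $m_i$ and $\xi_i$. On $I_i$, define $r=f-f(m_i)$ and $\bar\eta=\eta_i$. Then $|r|\le\omega$ and $z_k^0-a_k^*=\langle\bar\eta-r,\chi_k\rangle$. By (11),

$$\|z^0-a^*\|_2\le\omega+\sigma/\sqrt n. \tag{12}$$

Write $[y_i'-y_i]_\omega=r(\xi_i)+\zeta_i$. Then $|\zeta_i|\le\min\{2\omega,|\eta_i'-\eta_i|\}$, so $\frac1n\sum_i\zeta_i^2\le\delta^2$, where $\delta=\sigma\sqrt{2/n}$. We have $z-a^*=e^{(1)}+e^{(2)}+e^{(3)}$, with

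$$e_k^{(1)}=\langle\bar\eta,\chi_k\rangle,\qquad e_k^{(2)}=\frac1n\sum_ir(\xi_i)\bar\chi_k(\xi_i)-\langle r,\chi_k\rangle,\qquad e_k^{(3)}=\frac1n\sum_i\zeta_i\bar\chi_k(\xi_i).$$

By (11), $\|e^{(1)}\|_2\le\delta$.

**Step 2: the sampling error.** Fix $k$, and let $W_i=r(\xi_i)\bar\chi_k(\xi_i)/(\omega\tau)$. Then $|W_i|\le1$ and $\sum_i\mathbb EW_i^2\le n/\tau^2=\ell$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb E\exp(\pm\sum_i(W_i-\mathbb EW_i))\le e^\ell$. Thus $|\sum_i(W_i-\mathbb EW_i)|\le2\ell$ except with probability $2e^{-\ell}=p/(2K)$.

By (11), clipping $\chi_k$ changes the mean by at most $\omega/\tau$. With probability at least $1-p/2$, therefore,

$$\|e^{(2)}\|_\infty\le2\ell\omega\tau/n+\omega/\tau=3\omega/\tau.$$

**Step 3: the noise.** We show that, with probability at least $1-p/2$, for all admissible noises and all $v$,

$$\langle e^{(3)},v\rangle\le19\Big(\delta\|v\|_2+\frac\omega\tau\|v\|_1\Big). \tag{13}$$

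This is clear if $\delta=0$. Otherwise, by homogeneity, it suffices to treat $v$ in the set $\mathcal V=\{v:\delta\|v\|_2+(\omega/\tau)\|v\|_1\le1\}$. Consider the Huber function

$$H(u)=\sup_{|c|\le2\omega}\Big(cu-\frac{c^2}{2\delta^2}\Big).$$

It is $2\omega$-Lipschitz and satisfies $0\le H(u)\le\delta^2u^2/2$. Taking $c=\zeta_i$ gives

$$\langle e^{(3)},v\rangle\le\frac12+\frac1n\sum_iH(\bar\chi_v(\xi_i)).$$

The right side no longer involves the noise. By (11), the mean of the last term is

$$\int H(\bar\chi_v)\,d\mu\le\int H(\chi_v)\,d\mu+2\omega\|v\|_1/\tau\le\tfrac12+2.$$

Let $\Delta$ be the supremum over $\mathcal V$ of the absolute deviation of $\sum_iH(\bar\chi_v(\xi_i))$ from its mean. Apply (6), using $\|v\|_1\le\tau/\omega$ and the bound $\cosh x\le1+x^2$ on $[-1,1]$:

$$\mathbb Ee^{\Delta/(8\tau^2)}\le\mathbb E\exp\Big(\max_k\Big|\sum_i\epsilon_i\bar\chi_k(\xi_i)\Big|\Big/\tau\Big)\le2Ke^{n/\tau^2}=2Ke^\ell.$$

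Hence $\mathbb P(\Delta>16n)\le2Ke^{-\ell}=p/2$. Since $\frac12+\frac12+2+16=19$, this proves (13).

**Step 4: thresholding and projection.** Let $\theta=22\omega/\tau$. On the events of Steps 2 and 3, for every $v$,

$$\langle z-a^*,v\rangle\le20\delta\|v\|_2+\theta\|v\|_1.$$

Take $v=\widetilde a-a^*$, and let $J$ be the support of $\alpha$. We have $z-\widetilde a=\theta g$ for a subgradient $g$ of $\|\cdot\|_1$ at $\widetilde a$. It satisfies $\langle g,v\rangle\ge\|v_{J^c}\|_1-\|v_J\|_1$. Therefore

$$\|v\|_2^2=\langle z-a^*,v\rangle-\theta\langle g,v\rangle\le20\delta\|v\|_2+2\theta\|v_J\|_1,$$

and so $\|\widetilde a-a^*\|_2\le20\delta+44\omega\sqrt{S\ell/n}$.

By (12), $a^*$ is within $\sigma/\sqrt n$ of the ball on which we project. The projection is nonexpansive and the ball has diameter $2\omega$. Thus

$$\nu_{\min}\|\widehat\alpha-\alpha\|_2\le\frac\sigma{\sqrt n}+\min\{2\omega,\|\widetilde a-a^*\|_2\}.$$

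The theorem follows because $1+20\sqrt2<30$. ∎
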